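# Rational Frequencies Are Harder to Estimate: A Stochastic Ordering of M-Estimates in Unstable AR($p$) Processes with Infinite Variance Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the accuracy with which a complex unit root can be estimated depends on its frequency $\theta$. Under finite variance it asymptotically does not. For symmetric innovations attracted to a stable law with index $0<\alpha<2$, we show that the limiting error of the M-estimate is strictly stochastically decreasing in the denominator of $\theta/\pi$, and is smallest when $\theta/\pi$ is irrational. The corresponding limit experiments are ordered in Blackwell's sense if and only if $\alpha\le1$. For several roots of arbitrary multiplicities, integer relations among the frequencies enlarge the mean volume of the confidence ellipsoid. In the AR(2) model, the $m$ out of $n$ bootstrap is uniformly consistent on no interval of frequencies, yet its confidence intervals have the correct asymptotic size.

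## 1 Introduction

Let $\{X_t\}$ follow the autoregression of order $p$
$$\phi(B)X_t=\epsilon_t,\qquad \phi(z)=1-\phi_1z-\cdots-\phi_pz^p, \tag{1.1}$$
where $B$ denotes the backward shift, $X_t=0$ for $t\le0$, and every zero of $\phi$ has modulus one. A pair of roots $e^{\pm i\theta}$ produces a persistent cycle of frequency $\theta$. In seasonal models $\theta/\pi$ is a fraction with a small denominator, while for a business cycle it may be any number.

For finite variance innovations, Chan and Wei (1988) show that the component of $X_t$ at any frequency $\theta\in(0,\pi)$ is asymptotically a planar Brownian motion. All simple complex unit roots are therefore estimated equally well by least squares.

Under infinite variance, Knight (1989) finds that M-estimates in a random walk converge faster than least squares. Chan and Zhang (2012) treat least squares in the general model (1.1). Sohrabi and Zarepour (2015) treat M-estimates in that model, obtain the rate $n^{1/2}a_n$ at a simple complex root, and, following Davis and Wu (1997), propose an $m$ out of $n$ bootstrap. These results concern one polynomial at a time and do not compare frequencies.

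In this paper, we ask whether some frequencies are harder to estimate than others. For $0<\theta<\pi$, let $q(\theta)$ be the denominator of $\theta/\pi$ in lowest terms, with $q(\theta)=\infty$ if $\theta/\pi$ is irrational. Our main result says that **the smaller $q(\theta)$ is, the larger the limiting error is, at every quantile**. For $\alpha\le1$ the comparison extends to all decision problems in the limit experiment, and for $\alpha>1$ it does not.

The limiting law is thus discontinuous on a dense set of parameters. A single discontinuity can make subsampling and the $m$ out of $n$ bootstrap undercover; see Mikusheva (2007) and Andrews and Guggenberger (2010). Our ordering shows that here all the resulting errors are conservative.

It is known that limits of Fourier sums of stable noise depend on the rationality of the frequency; see Klüppelberg and Mikosch (1993). Theorem 1 below combines that fact with the method of Knight (1989). We prove it in full because Appendix A of Sohrabi and Zarepour (2015) evaluates these sums with $\theta k/n$ in place of $\theta k$, which gives the limit for the frequency $\theta/n$ and hides the dependence on $q$.

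The comparisons in Theorems 2–6 appear to be new. They use a Fubini identity of the type studied by Donati-Martin, Song and Yor (1994), which turns the problem into one about Brownian motion. Jensen's inequality then compares $q$ with its multiples. To compare arbitrary denominators, such as 2 and 3, we combine a majorization lemma with a rearrangement inequality of Morpurgo (2002) and Burchard and Hajaiej (2006). Peres and Sousi (2012) use rearrangement in a similar way to remove a drift.

Section 2 fixes the notation, and Section 3 states the ordering theorems. The size of the effect is examined in Section 4 and the bootstrap in Section 5. Section 6 concludes, and Appendix A contains all proofs.

## 2 Preliminaries

Write
$$\phi(z)=\prod_{\lambda\in\mathcal R}(1-\lambda z)^{d_\lambda},\qquad \mathcal R=\{\lambda_j,\bar\lambda_j:1\le j\le l\},\qquad\lambda_j=e^{i\theta_j},$$
with distinct $\theta_j\in[0,\pi]$. We call the $\lambda$'s the roots, and abbreviate the subscript $\lambda_j$ to $j$. Put $\mathbb K_j=\mathbb R$ if $\lambda_j$ is real and $\mathbb K_j=\mathbb C$ otherwise.

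The M-estimate $\hat\phi$ minimizes $\sum_{t=1}^n\rho(\beta(B)X_t)$ over all real polynomials $\beta(z)=1-\beta_1z-\cdots-\beta_pz^p$. If the multiplicities are known, one can instead minimize over $\beta(z)=\prod_\lambda(1-\mu_\lambda z)^{d_\lambda}$ with $\mu_{\bar\lambda}=\bar\mu_\lambda$. We write $\hat\lambda_j$ and $\tilde\lambda_j$ for the roots nearest to $\lambda_j$ in the first and second fit, respectively. The following conditions are in force throughout.

**Assumption 1 (A1).** The function $\rho$ is even and convex, with a Lipschitz derivative $\psi$.

**Assumption 2 (A2).** The function $\psi$ is continuously differentiable on an open set that contains $\epsilon_1$ almost surely. Also, $\gamma=\mathrm E\psi'(\epsilon_1)>0$ and $0<\sigma^2=\mathrm E\psi^2(\epsilon_1)<\infty$.

**Assumption 3 (A3).** The $\epsilon_t$ are i.i.d. with a symmetric law $F$, and $a_n^{-1}\sum_{t\le n}\epsilon_t$ converges to the law with characteristic function $e^{-|x|^\alpha}$, where $0<\alpha<2$.

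The Huber loss is covered whenever $F$ has a positive density. Put $\kappa=\sigma/\gamma$ and $b_n=n^{1/2}a_n$. Since $a_n$ is regularly varying with index $1/\alpha$, we have $b_n/n\to\infty$.

Partial fractions give local coordinates $v_j\in\mathbb K_j^{d_j}$ for $\beta$:
$$1-\frac{\beta(z)}{\phi(z)}=\sum_{\lambda\in\mathcal R}\sum_{r=1}^{d_\lambda}\frac{v_{\lambda r}}{b_nn^{r-1}}\,\frac{\lambda z}{(1-\lambda z)^r},\qquad v_{\bar\lambda}=\bar v_\lambda . \tag{2.1}$$
The coordinates of $\hat\phi$ are denoted by $\hat v_j$.

Let $\mathbb T$ be the unit circle. Let $G$ be the closed subgroup of $\mathbb T^l$ generated by $(\lambda_1,\dots,\lambda_l)$ and $(-1,\dots,-1)$, with Haar probability measure $dg$. Define
$$\Psi_G(\xi)=\int_G\Big|\mathrm{Re}\sum_j\xi_jg_j\Big|^\alpha dg,\qquad \xi\in\mathbb K_1\times\cdots\times\mathbb K_l .$$
The sequences $(\lambda^k)_k$, $\lambda\in\mathcal R$, are linearly independent, so $\Psi_G(\xi)>0$ for $\xi\neq0$. Let $T=(T_1,\dots,T_l)$ be the stable Lévy process with
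$$\mathrm E\exp\Big(i\,\mathrm{Re}\sum_j\bar\xi_jT_j(u)\Big)=\exp\big(-u\Psi_G(\xi)\big). \tag{2.2}$$
For a function $f$ on $[0,1]$, put $f^{(1)}=f$ and $f^{(r+1)}(u)=\int_0^uf^{(r)}$. Set
$$\mathbf T_j=(T_j^{(1)},\dots,T_j^{(d_j)})^\top,\qquad \Lambda_j=\int_0^1\overline{\mathbf T_j}\,\mathbf T_j^\top du .$$
Objects indexed by $\bar\lambda$ are the conjugates of those indexed by $\lambda$.

If $0<\theta_j<\pi$ and $q=q(\theta_j)$, then the $j$th projection of $G$ is the group $G_q$ of $2q$th roots of unity, where $G_\infty=\mathbb T$. For $l=1$ and $G=G_q$, write
$$I_q=\int_0^1|T(u)|^2du,\qquad Y_q=Z/\sqrt{I_q}.$$
Here $Z$ is independent of $T$ and has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$.

## 3 The ordering of the limiting distributions

We first identify the limits to be compared.

**Theorem 1.** *Let $Z_j$ be standard normal vectors in $\mathbb K_j^{d_j}$, independent of each other and of $T$. Then*
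$$(\hat v_j)_j\overset d\to\big(\kappa\Lambda_j^{-1/2}Z_j\big)_j .$$
*For each nonreal root,*
$$d_jb_n\big(\tilde\lambda_j/\lambda_j-1\big)\overset d\to\kappa Y_{q(\theta_j)} .$$
*If $d_j=1$, the same holds for $\hat\lambda_j$.*

The real and imaginary parts of $Y_q$ describe the errors in the modulus and in the frequency, and they have the same law. The next theorem is our main result.

**Theorem 2.** *If $2\le q<q'\le\infty$, then for every $x>0$,*
$$P(|Y_q|>x)>P(|Y_{q'}|>x)\qquad\text{and}\qquad P(|\mathrm{Re}\,Y_q|>x)>P(|\mathrm{Re}\,Y_{q'}|>x).$$

**Example 1.** Take the monthly model $(1-B^{12})X_t=\epsilon_t$, whose complex roots are all simple.

(i) The frequency $\pi/2$ has $q=2$, and is the hardest of all frequencies in $(0,\pi)$.

(ii) The frequencies $\pi/3$ and $2\pi/3$ have $q=3$, and tie for second place.

(iii) The frequencies $\pi/6$ and $5\pi/6$ have $q=6$. They are easier than those in (ii), but harder than a weekly cycle in daily data, for which $q=7$.

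One may ask whether a larger denominator is better for every statistical purpose. In the limit we are left with the observed information and a conditionally normal estimate of a local parameter $h\in\mathbb C$. This is the experiment
$$\mathcal E_q:\quad\text{observe }\big(I_q,\ h+Z/\sqrt{I_q}\big).$$
Following Blackwell (1953), we say that one experiment *dominates* another if a Markov kernel not depending on $h$ turns the first observation into the second. Every risk function attainable in the second is then attainable in the first.

**Theorem 3.** *Let $2\le q<q'\le\infty$.*

*(i) If $0<\alpha\le1$, then $P(I_q>y)<P(I_{q'}>y)$ for all $y>0$. The experiment $\mathcal E_{q'}$ dominates $\mathcal E_q$, and not conversely.*

*(ii) If $1<\alpha<2$, then $P(I_q>y)>P(I_{q'}>y)$ for all large $y$, and neither experiment dominates the other.*

We now turn to the whole coefficient vector. The group $G$ is determined by the relations $\sum_jk_j\theta_j\in2\pi\mathbb Z$, where the $k_j$ are integers with an even sum. More relations mean a smaller group.

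**Theorem 4.** *Consider two models with the same $l$, $d_j$ and $\mathbb K_j$, whose groups satisfy $G\subsetneq G'$. Put $Q(v)=\sum_jv_j^*\Lambda_jv_j$. Then*
$$\mathrm E_G\,e^{-Q(v)}\ge\mathrm E_{G'}\,e^{-Q(v)},$$
*with strict inequality if no $v_j$ is zero. Moreover,*
$$\mathrm E_{G'}\,\mathrm{vol}\{Q\le1\}<\mathrm E_{G}\,\mathrm{vol}\{Q\le1\}<\infty .$$

**Remark 1.** Up to a constant factor, $\mathrm{vol}\{Q\le1\}$ is the volume of the limiting Wald confidence ellipsoid in the coordinates (2.1). Thus each additional relation among the frequencies has a cost, whatever the multiplicities.

## 4 Numerical size of the effect

The differences in Theorem 2 can be bounded analytically. Write
$$|\sin x|^\alpha=c_0-2\sum_{k\ge1}c_k\cos2kx .$$
The classical values of the coefficients are
$$c_k=C_\alpha\frac{\Gamma(k-\alpha/2)}{\Gamma(k+1+\alpha/2)}\quad(k\geq 1),\qquad C_\alpha=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{2^\alpha\pi}. \tag{4.1}$$
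Put $f_\infty\equiv c_0$ and
$$f_q(x)=\frac1q\sum_{k=0}^{q-1}|\sin(x+\pi k/q)|^\alpha=c_0-2\sum_{k\ge1}c_{kq}\cos2kqx. \tag{4.2}$$
Let $W$ be a planar Brownian motion from the origin whose coordinates have variance $2t$. Appendix A shows that
$$P(|Y_q|>x)=\mathrm Ee^{-x^2I_q}=\mathrm Ee^{-x^\alpha J_q},\qquad J_q=\int_0^1|W_t|^\alpha f_q(\arg W_t)\,dt. \tag{4.3}$$

**Theorem 5.** *For $2\le q<\infty$, let $\Delta_q(x)=P(|Y_q|>x)-P(|Y_\infty|>x)$.*

*(i) We have $\sup_x\Delta_q(x)\le4e^{-2}f_q(0)^{-2}\sum_{k\ge1}c_{kq}^2$.*

*(ii) With $\zeta$ the Riemann zeta function, for each $x>0$,*
$$\lim_{q\to\infty}q^{4+2\alpha}\Delta_q(x)=\tfrac12C_\alpha^2\,\zeta(4+2\alpha)\,x^{2\alpha}\,\mathrm E\Big[e^{-x^\alpha J_\infty}\int_0^1|W_t|^{2+2\alpha}dt\Big].$$

*(iii) For fixed $q$, $P(|Y_q|>x)/P(|Y_\infty|>x)\to\infty$ as $x\to\infty$.*

As a function of $\theta$, the limiting error probability therefore resembles Thomae's function. It is constant at the irrational multiples of $\pi$, and has a spike of order $q^{-4-2\alpha}$ at each rational one.

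The spikes are small. For $\alpha=1$, part (i) bounds the largest by
$$8e^{-2}\Big(\frac14+\frac1{2\pi}-\frac4{\pi^2}\Big)<0.0042 .$$
In this case a single table of quantiles serves all frequencies well at conventional levels. By (iii), its relative error is unbounded far in the tail.

## 5 Bootstrapping

Consider the AR(2) model $X_t=2\cos\theta\,X_{t-1}-X_{t-2}+\epsilon_t$, and let $m\to\infty$ with $m/n\to0$. We use the scheme of Sohrabi and Zarepour (2015), except that the residuals are symmetrized rather than centered, since the mean need not exist.

(i) Compute $e_t=\hat\phi(B)X_t$, and let $F_n^*$ be the empirical law of $\pm e_1,\dots,\pm e_n$.

(ii) Generate $m$ observations from the fitted model with innovation law $F_n^*$, and compute their M-estimate $\hat\phi^*$.

(iii) Let $r^*(u)$ be the conditional $u$-quantile of $b_m(\hat\phi_1^*-\hat\phi_1)$. For a level $\tau\in(0,1)$, form the interval
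$$\Big[\hat\phi_1-b_n^{-1}r^*\big(\tfrac{1+\tau}2\big),\ \hat\phi_1-b_n^{-1}r^*\big(\tfrac{1-\tau}2\big)\Big].$$

The ratio $b_m/b_n$ is taken as known. Let $\mathcal C_n(\theta)$ be the probability that this interval covers $\phi_1$, and let $K_q$ be the distribution function of $|\mathrm{Re}\,Y_q|$.

**Theorem 6.** *Let $\Theta\subset(0,\pi)$ be a compact interval of positive length, and let $q_0=\min_{\theta\in\Theta}q(\theta)$. Then $\mathcal C_n(\theta)\to\tau$ for each $\theta$, and*
$$\lim_n\inf_{\theta\in\Theta}\mathcal C_n(\theta)=\tau,\qquad\lim_n\sup_{\theta\in\Theta}\mathcal C_n(\theta)=K_\infty\big(K_{q_0}^{-1}(\tau)\big)>\tau .$$

**Remark 2.** Uniformity fails at frequencies that look rational over $m$ observations and irrational over $n$. The reverse cannot happen in the limit. The bootstrap therefore always faces a problem at least as hard as the real one.

## 6 Conclusion

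Under infinite variance, the denominator of the frequency ranks complex unit roots by difficulty. The ranking holds for the estimation error at every $\alpha<2$, and for all decision problems exactly when $\alpha\le1$. It also protects the $m$ out of $n$ bootstrap against undercoverage.

Our proofs use the symmetry of the innovations. For repeated roots fitted without constraints, they compare only nested groups, in the sense of Theorem 4. We do not know whether the total ordering extends to that case.

## 7 Appendix A

We begin with a version of Theorem 1 for triangular arrays, which Section 5 also needs. For real $\eta$, the process $T$ *with drift $\eta$* has independent increments and satisfies (2.2) with $u\Psi_G(\xi)$ replaced by $\int_0^u\Psi_G(e^{i\eta s}\xi)ds$. When $G=G_q$, we write $Y_{q,\eta}$ and $K_{q,\eta}$ for the resulting versions of $Y_q$ and $K_q$. By convention, $\eta=\pm\infty$ means that $(G,\eta)$ is replaced by $(\mathbb T,0)$.

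**Lemma 1.** *Let the $n$th row have i.i.d. innovations with a symmetric law $F_n$ such that*
$$F_n\Rightarrow F,\qquad\int\psi^2dF_n\to\sigma^2,\qquad n\int\big(1-\cos(xe/a_n)\big)F_n(de)\to|x|^\alpha, \tag{7.1}$$
*the last locally uniformly in $x$. Assume one of the following.*

*(a) The roots are fixed, and $\eta=0$.*

*(b) We have $p=2$ and roots $\lambda_n,\bar\lambda_n$, with $|\lambda_n|^n\to1$, $\arg\lambda_n\to\theta\in(0,\pi)$ and $n(\arg\lambda_n-\theta)\to\eta\in[-\infty,\infty]$. Here $G=G_{q(\theta)}$.*

*Then Theorem 1 holds with $T$ having drift $\eta$, and $\sum_t(\hat\phi(B)X_t-\epsilon_t)^2=O_P(1)$.*

**Proof.** We drop the index $n$ from the roots.

*Step 1: partial sums.* Let $\omega=(\lambda_j/|\lambda_j|)_j$. For continuous $f$ on $\mathbb T^l$ with $f(-g)=f(g)$,
$$\frac1n\sum_{k\le nu}f(\omega^k)\to\int_0^u\!\int_Gf(e^{i\eta s}g)\,dg\,ds. \tag{7.2}$$
It suffices to check this for even characters $f$. If $f$ is trivial on $G$, the left side is asymptotically a Riemann sum for the right side. Otherwise $n|1-f(\omega)|\to\infty$, so the geometric sum is $o(n)$. Similarly,
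$$\frac1n\sum_{k\le nu}(\lambda\mu)^k\to u\,1\{\mu=\bar\lambda\},\qquad\lambda,\mu\in\mathcal R. \tag{7.3}$$

Put $a=x\epsilon_1/a_n$ and $b=y\psi(\epsilon_1)/\sqrt n$. By symmetry,
$$1-\mathrm Ee^{i(a+b)}=\mathrm E(1-\cos a)+\mathrm E[\cos a\,(1-\cos b)]+\mathrm E[\sin a\sin b].$$
By (7.1), $\psi^2$ is uniformly integrable under $F_n$, and $n\mathrm E\sin^2a=O(1)$. For any $C>0$,
$$n\mathrm E|\sin a\sin b|\le|xy|\,C\psi(C)\frac{\sqrt n}{a_n}+|y|\,(n\mathrm E\sin^2a)^{1/2}\big(\mathrm E[\psi^2(\epsilon_1);|\epsilon_1|>C]\big)^{1/2}.$$
This vanishes as $n\to\infty$ and then $C\to\infty$. Hence, locally uniformly in $(x,y)$,
$$n\big(1-\mathrm Ee^{i(a+b)}\big)\to|x|^\alpha+\sigma^2y^2/2. \tag{7.4}$$

Define
$$T_{\lambda n}(u)=a_n^{-1}\sum_{k\le nu}\lambda^{-k}\epsilon_k,\qquad V_{\lambda n}(u)=n^{-1/2}\sum_{k\le nu}\lambda^k\psi(\epsilon_k).$$
By (7.2)–(7.4), the finite-dimensional laws of $(T_n,V_n)$ converge to those of $(T,V)$. The $V_j$ are isotropic Brownian motions in $\mathbb K_j$ with $\mathrm E|V_j(1)|^2=\sigma^2$, independent of each other and of $T$. The increments of $(T_n,V_n)$ are independent, and by (7.4) they are uniformly small in probability over short intervals. Aldous's criterion therefore gives joint convergence in the Skorohod topology.

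*Step 2: the objective function.* By (2.1), $\beta(B)X_t=\epsilon_t-h_t(v)$, where
$$h_t(v)=n^{-1/2}\sum_{\lambda\in\mathcal R}\lambda^t\,v_\lambda^\top\mathbf T_{\lambda n}\big(\tfrac{t-1}n\big).$$
The entries of $\mathbf T_{\lambda n}$ are $T_{\lambda n}$ and its iterates under $f\mapsto n^{-1}\sum_{k\le nu}f(k/n)$. Thus $\max_t|h_t|\to0$ in probability and, jointly,
$$\sum_th_t^2\overset d\to\sum_{\lambda\in\mathcal R}v_\lambda^*\Lambda_\lambda v_\lambda,\qquad\sum_th_t\psi(\epsilon_t)\overset d\to\sum_{\lambda\in\mathcal R}v_\lambda^\top\int_0^1\mathbf T_\lambda\,dV_\lambda. \tag{7.5}$$
The first limit follows from (7.3), on approximating the limiting paths in $L^2$ by step functions. The second follows from Theorem 2.2 of Kurtz and Protter (1991): stochastic integrals converge jointly with their integrands and integrators when the integrators are martingales bounded in $L^2$.

Let $D(e,h)=\rho(e-h)-\rho(e)+h\psi(e)$, so that $|D(e,h)|\le Ch^2$. By A2 and $F_n\Rightarrow F$,
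$$\int D(e,h)F_n(de)=(\gamma/2+o(1))h^2\qquad\text{as }n\to\infty,\ h\to0 .$$
The $h_t$ are predictable and $\sum h_t^4\to0$ in probability. Lenglart's inequality then gives $\sum D(\epsilon_t,h_t)=\frac\gamma2\sum h_t^2+o_P(1)$. Consequently $A_n(v)=\sum_t[\rho(\epsilon_t-h_t(v))-\rho(\epsilon_t)]$ converges in finite-dimensional distributions to
$$A(v)=\sum_{\lambda\in\mathcal R}\Big(-v_\lambda^\top\int_0^1\mathbf T_\lambda\,dV_\lambda+\frac\gamma2\,v_\lambda^*\Lambda_\lambda v_\lambda\Big).$$

*Step 3: the minimizer.* Gronwall's inequality, applied to the first term with a nonzero coefficient, shows that for integrable $f$,
$$\sum_rw_rf^{(r)}=0\ \text{ a.e. and }\ w\ne0\quad\Longrightarrow\quad f=0\ \text{ a.e.} \tag{7.6}$$
For each $u>0$ we have $T_j(u)\ne0$ almost surely, so $\Lambda_j$ is almost surely positive definite.

By convexity, $A_n$ converges to $A$ in law for the locally uniform topology, the sets $\{A_n\le0\}$ are bounded in probability, and the minimizers converge; see Davis, Knight and Liu (1992). The minimizer of $A$ is
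$$v_j=\gamma^{-1}\Lambda_j^{-1}\overline{\textstyle\int_0^1\mathbf T_j\,dV_j}.$$
Given $T$, these vectors are independent and normal with covariances $\kappa^2\Lambda_j^{-1}$. This proves the assertion on $\hat v$, and (7.5) gives the bound on the residuals.

*Step 4: the roots.* Both fits lie in $\{A_n\le0\}$, so their coordinates are $O_P(1)$ and their roots are consistent. For a simple root $\lambda$, multiply (2.1) by $1-\lambda z$ and put $z=1/\hat\lambda$. This gives $b_n(\hat\lambda/\lambda-1)=\hat v_{\lambda1}+o_P(1)$.

Near $\phi$, the constrained polynomials are exactly those with
$$\frac{\beta(z)}{\phi(z)}=\prod_\lambda\Big(1-\delta_\lambda\frac{\lambda z}{1-\lambda z}\Big)^{d_\lambda},\qquad\delta_\lambda=\mu_\lambda/\lambda-1\ \text{ small}.$$
Comparing principal parts at $z=1/\lambda$ with (2.1), we obtain, as all $\delta_\lambda\to0$,
$$v_{\lambda1}=d_\lambda b_n\delta_\lambda(1+o(1)),\qquad v_{\lambda r}=O\big(b_nn^{r-1}|\delta_\lambda|^r\big).$$
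For bounded $v$ and $r\ge2$, the last bound is $O((n/b_n)^{r-1})=o(1)$. So every limit of feasible points lies in the subspace $\{v_{\lambda r}=0\text{ for }r\ge2\}$. Conversely, each point of this subspace is such a limit, as is seen by taking $\delta_\lambda=v_{\lambda1}/(d_\lambda b_n)$.

The constrained minimizers therefore converge to the minimizer of $A$ on this subspace. Given $T$, its $j$th coordinate is centered normal with variance $\kappa^2/\int_0^1|T_j|^2$. $\square$

**Proof of Theorem 1.** By A3, (7.1) holds with $F_n=F$. Apply Lemma 1(a). $\square$

The next lemma is the Fubini identity mentioned in the Introduction.

**Lemma 2.** *Let $W_j$ be independent Brownian motions in $\mathbb K_j$ whose real coordinates have variance $2t$, and let $W_v=\big(\sum_r\bar v_{jr}W_j^{(r)}\big)_j$. If $T$ has drift $\eta\in\mathbb R$, then*
$$\mathrm Ee^{-Q(v)}=\mathrm E\exp\Big(-\int_0^1\Psi_G\big(e^{i\eta(1-t)}W_v(t)\big)dt\Big).$$

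**Proof.** Take the $W_j$ independent of $T$, and put $\tilde W_j(u)=W_j(1)-W_j(1-u)$. Summation by parts in the Riemann sums, which converge in probability by independence, gives
$$\int_0^1T_j^{(r)}(u)\,d\overline{\tilde W_j}(u)=\int_0^1\overline{W_j^{(r)}(1-s)}\,dT_j(s).$$
Multiply by $v_{jr}$, sum over $j$ and $r$, and call the real part $\Xi$. The left side shows that $\mathrm E[e^{i\Xi}\mid T]=e^{-Q(v)}$. The right side shows that
$$\mathrm E[e^{i\Xi}\mid W_1,\dots,W_l]=\exp\Big(-\int_0^1\Psi_G\big(e^{i\eta s}W_v(1-s)\big)ds\Big).$$
Taking expectations completes the proof. $\square$

Now $|Z|^2$ is standard exponential, $\Psi_{G_q}(\xi)=|\xi|^\alpha f_q(\arg\xi+\pi/2)$, and $W$ is rotation invariant. Lemma 2 therefore yields (4.3) and, more generally,
$$P(|Y_{q,\eta}|>x)=\mathrm Ee^{-x^\alpha J_{q,\eta}},\qquad J_{q,\eta}=\int_0^1|W_t|^\alpha f_q(\arg W_t-\eta t)\,dt. \tag{7.7}$$
To compare different denominators, we rescale the $f_q$ to a common period.

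**Lemma 3.** *Let $g_q(y)=f_q(y/2q)$, an even $2\pi$-periodic function with mean $c_0$. If $q\le q'<\infty$, then $g_q$, $g_{q'}$ and $g_q-g_{q'}$ are nondecreasing on $[0,\pi]$.*

**Proof.** Writing (4.1) as a beta integral gives
$$c_k=\frac{\sin(\pi\alpha/2)}\pi\int_0^\infty e^{-ku}\sinh^\alpha(u/2)\,du .$$
Hence
$$c_{kq}=\int_0^\infty e^{-ku}w_q(u)\,du,\qquad w_q(u)=\frac{\sin(\pi\alpha/2)}{\pi q}\sinh^\alpha\Big(\frac u{2q}\Big).$$
Since $\sum c_k<\infty$, we may sum (4.2) under the integral sign:
$$g_q(y)=c_0-\int_0^\infty\Big(\frac{\sinh u}{\cosh u-\cos y}-1\Big)w_q(u)\,du .$$
The term in parentheses decreases in $y\in[0,\pi]$, and $w_q\ge w_{q'}\ge0$. $\square$

We write $U\le_{cx}U'$ if $\mathrm E\Phi(U)\le\mathrm E\Phi(U')$ for all continuous convex $\Phi$. We shall use the following case of Theorem 2 of Burchard and Hajaiej (2006), which goes back to Morpurgo (2002).

> Let $u_1,\dots,u_N\ge0$ be bounded measurable functions on the circle, let $k_2,\dots,k_N\ge0$ be bounded and nonincreasing, and let $\Phi$ be continuous and convex. Then
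> $$\int\Phi\Big(\sum_{i=1}^Nu_i(y_i)\Big)\prod_{i=2}^Nk_i\big(\mathrm{dist}(y_{i-1},y_i)\big)\,dy_1\cdots dy_N \tag{7.8}$$
> does not decrease when all the $u_i$ are replaced by their symmetric decreasing rearrangements about a common point.

**Lemma 4.** *For $2\le q\le q'\le\infty$ and $\eta\in\mathbb R$,*
$$J_\infty\le_{cx}J_{q',\eta}\le_{cx}J_q .$$
*If $q<q'$, then $\mathrm{Var}\,J_q>\mathrm{Var}\,J_{q'}$, and $\mathrm E\Phi(J_q)>\mathrm E\Phi(J_{q'})$ for every bounded, continuous, strictly convex $\Phi$ on $[0,\infty)$.*

**Proof.** Write $W_t=R_te^{i\vartheta_t}$ and $H_t=-\int_t^1R_s^{-2}ds$, and condition on the whole path $R$. By the skew-product decomposition and rotation invariance, $\vartheta_s$ is uniform for each $s>0$. Its later increments $\vartheta_t-\vartheta_s$ are independent of $\vartheta_s$ and form a Brownian motion run with the clock $2(H_t-H_s)$. In particular $\mathrm E[J_{q',\eta}\mid R]=J_\infty$, which gives the first inequality.

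For the second, we may assume $q'<\infty$. Let $t_i=i/N$ and $p_i=R_{t_i}^\alpha/N$ for $1\le i\le N$, and put $U_i=2q\vartheta_{t_i}$ modulo $2\pi$. This is a random walk on the circle with a uniform start and wrapped normal steps. A wrapped normal density decreases with the distance from zero, so the density of $(U_i)$ has the product form in (7.8).

Because $q'\ge q$, the steps of $2q'\vartheta_{t_i}$ have variances at least as large as those of $U_i$. Hence, modulo $2\pi$,
$$\big(2q'(\vartheta_{t_i}-\eta t_i)\big)_i\overset d=(U_i+s_i)_i,$$
where $(s_i)$ is a possibly degenerate Gaussian vector independent of $(U_i)$.

Split the circle into the $N'$ cells $\{\pi(k-1)/N'\le|y|<\pi k/N'\}$. Let $g$ and $\tilde g$ be the step functions obtained by averaging $g_q$ and $g_{q'}$ over the cells. By Lemma 3, both vectors of values are nondecreasing, and their difference is nondecreasing with sum zero. So the first vector majorizes the second.

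By the theorems of Hardy–Littlewood–Pólya and Birkhoff, $\tilde g$ is a convex combination $\sum_\nu a_\nu g^\nu$ of functions $g^\nu$ obtained by permuting the values of $g$. Therefore
$$\mathrm E\Phi\Big(\sum_ip_i\tilde g(U_i+s_i)\Big)\le\sum_\nu a_\nu\,\mathrm E\Phi\Big(\sum_ip_ig^\nu(U_i+s_i)\Big)\le\mathrm E\Phi\Big(\sum_ip_ig(U_i)\Big).$$
The first step is convexity. The second is (7.8), applied given $(s_i)$, because the symmetric decreasing rearrangement of $g^\nu(\cdot+s_i)$ about the point $\pi$ is $g$.

All these sums are bounded by $\max_tR_t^\alpha$. Let $N'\to\infty$, then let $N\to\infty$, and finally integrate over $R$. This gives $J_{q',\eta}\le_{cx}J_q$.

For strictness, note that
$$\mathrm E[\cos(2kq\vartheta_s)\cos(2k'q\vartheta_t)\mid R]=\tfrac12\,1\{k=k'\}\,e^{-4k^2q^2|H_t-H_s|}.$$
By (4.2),
$$\mathrm{Var}(J_q\mid R)=2\sum_{k\ge1}c_{kq}^2\,\Omega(4k^2q^2),\qquad\Omega(a)=\int_0^1\!\!\int_0^1R_s^\alpha R_t^\alpha e^{-a|H_t-H_s|}ds\,dt. \tag{7.9}$$
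Each term is positive and strictly decreasing in $q$, while $\mathrm{Var}(J_\infty\mid R)=0$. The conditional means agree, so $\mathrm{Var}\,J_q>\mathrm{Var}\,J_{q'}$.

The function $a\mapsto\mathrm E(J_q-a)_+-\mathrm E(J_{q'}-a)_+$ is thus continuous, nonnegative and not identically zero. Its integral against the measure $\Phi''$ equals $\mathrm E\Phi(J_q)-\mathrm E\Phi(J_{q'})$, and this is positive when $\Phi$ is strictly convex. $\square$

**Proof of Theorem 2.** Apply Lemma 4 to $\Phi(y)=e^{-x^\alpha y}$ and use (4.3). The argument of $Y_q$ is uniform and independent of $|Y_q|$, so conditioning on it gives the statement on real parts. $\square$

The same reasoning, applied to (7.7), gives
$$K_q\le K_{q,\eta}\le K_\infty\qquad\text{for all }\eta\in[-\infty,\infty]. \tag{7.10}$$

**Proof of Theorem 3.** We first show that an experiment of this form with information $I'$ dominates one with information $I$ if and only if $P(I>y)\le P(I'>y)$ for all $y>0$.

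If the inequality holds, couple $I\le I'$. Given $I'$, draw $I$, and add independent complex normal noise of variance $1/I-1/I'$ to the estimate. This is the required kernel.

Conversely, suppose the observation $O$ is obtained from $O'$ by a kernel. Give $h$ a standard complex normal prior, and put $\chi=e^{(1+y)|h|^2}$. The posterior given $O$ is normal with variance $1/(1+I)$, so $\mathrm E[\chi\mid O]<\infty$ exactly when $I>y$. The same holds for $O'$ and $I'$. Since $\mathrm E[\chi\mid O]=\mathrm E\big[\mathrm E[\chi\mid O']\mid O\big]$, we must have $I'>y$ almost surely on $\{I>y\}$. This proves the criterion.

Let $S_a$ be positive stable with Laplace transform $e^{-s^a}$, where $S_1=1$. All products below have independent factors. By (4.3), $I_q\overset d=J_q^{2/\alpha}S_{\alpha/2}$. Hence
$$P(I_q>y)=\mathrm E\,M(y^{-\alpha/2}J_q), \tag{7.11}$$
where $M$ is the distribution function of the Mittag-Leffler variable $S_{\alpha/2}^{-\alpha/2}$.

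(i) For $\alpha\le1$, subordination gives $S_{\alpha/2}\overset d=S_\alpha S_{1/2}^{1/\alpha}$, so that
$$S_{\alpha/2}^{-\alpha/2}\overset d=S_\alpha^{-\alpha/2}S_{1/2}^{-1/2}.$$
The last factor is half-normal. Thus $M$ is a scale mixture of half-normal distribution functions, and is strictly concave on $[0,\infty)$. Now apply Lemma 4 to (7.11).

(ii) The classical series for the Mittag-Leffler density (Zolotarev, 1986) gives
$$M(x)=\frac x{\Gamma(1-\alpha/2)}-\frac{x^2}{2\Gamma(1-\alpha)}+O(x^3).$$
The bound holds on all of $[0,\infty)$ because $M$ is bounded. The $J_q$ have equal means and finite moments of all orders. So, as $y\to\infty$,
$$P(I_q>y)-P(I_{q'}>y)\sim-\frac{\mathrm{Var}\,J_q-\mathrm{Var}\,J_{q'}}{2\Gamma(1-\alpha)}\,y^{-\alpha}.$$
This is positive, since $\Gamma(1-\alpha)<0$ for $1<\alpha<2$. Hence $\mathcal E_{q'}$ does not dominate $\mathcal E_q$. Domination in the other direction would imply $\mathrm Ee^{-I_q}\le\mathrm Ee^{-I_{q'}}$, which contradicts Theorem 2 and (4.3). $\square$

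**Proof of Theorem 4.** Put $\mathcal J_G(f)=\int_0^1\Psi_G(f(t))dt$, a continuous functional on $L^2$. Invariance of Haar measure gives $\mathcal J_{G'}(f)=\int_{G'}\mathcal J_G(gf)dg$. Also $gW_v\overset d=W_v$ for $g\in G'$. By Lemma 2 and Jensen's inequality,
$$\mathrm E_{G'}e^{-Q(v)}=\mathrm Ee^{-\mathcal J_{G'}(W_v)}\le\int_{G'}\mathrm Ee^{-\mathcal J_G(gW_v)}dg=\mathrm E_Ge^{-Q(v)}.$$

Suppose equality holds and no $v_j$ is zero. Then the continuous function $g\mapsto\mathcal J_G(gW_v)$ is almost surely constant on $G'$. So $\mathcal J_G=\mathcal J_{G'}$ on the support of the law of $W_v$.

This Gaussian law has full support in $L^2$. Indeed, the variance of $\mathrm{Re}\sum_j\int_0^1\overline{f_j(1-t)}\,W_{v,j}(t)\,dt$ is $2\sum_j\int_0^1|\sum_rv_{jr}f_j^{(r)}|^2$, which is positive for $f\neq0$ by (7.6).

Taking constant functions now gives $\Psi_G=\Psi_{G'}$. For $\alpha<2$, a symmetric stable law determines its symmetric spectral measure (Samorodnitsky and Taqqu, 1994, Chapter 2). Hence $G=G'$, a contradiction.

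Since $\int e^{-Q(v)}dv=\Gamma(1+p/2)\,\mathrm{vol}\{Q\le1\}$, it remains to prove that the mean of this integral is finite. By Lemma 2 and polar coordinates, it suffices to bound $\mathrm E\,\mathcal J_G(W_v)^{-p/\alpha}$ over $|v|=1$.

Fix $N>p$, and put $t_0=0$ and $t_i=i/N-s$ for $1\le i\le N$ and $0\le s\le1/(2N)$. We have $\Psi_G(\xi)\ge|\xi|^\alpha/C$. The arithmetic–geometric mean inequality and Jensen's inequality then give
$$\mathcal J_G(W_v)^{-p/\alpha}\le C'\int_0^{1/(2N)}\prod_{i=1}^N|W_v(t_i)|^{-p/N}ds .$$
Given the Brownian paths up to $t_{i-1}$, some real coordinate of $W_v(t_i)$ is normal with a variance bounded below, uniformly in $s$ and $|v|=1$. As $p/N<1$, successive conditioning bounds the mean of the product. $\square$

**Proof of Theorem 5.** Put $s=x^\alpha$ and $L=\int_0^1R_t^\alpha dt$. Since $\mathrm E[J_q\mid R]=J_\infty$, Taylor's formula gives
$$\Delta_q(x)=\tfrac12s^2\,\mathrm E\big[e^{-s\tilde J}(J_q-J_\infty)^2\big], \tag{7.12}$$
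where $\tilde J$ lies between $J_q$ and $J_\infty$. By Lemma 3, $f_q(0)L\le\tilde J\le(\max f_q)L$.

(i) In (7.9) we have $\Omega\le L^2$. Moreover $s^2L^2e^{-sf_q(0)L}\le4e^{-2}f_q(0)^{-2}$. Insert both bounds in (7.12).

(ii) Define $w(H_t)=R_t^{\alpha+2}$, and put $w=0$ outside the range of $H$. A change of variables gives
$$\Omega(a)=\iint w(h)w(h')e^{-a|h-h'|}dh\,dh',\qquad\|w\|_2^2=\int_0^1R_t^{2+2\alpha}dt .$$
The kernels $\frac a2e^{-a|h|}$ form an approximate identity. So $\frac a2\Omega(a)$ is at most $\|w\|_2^2$, and tends to it as $a\to\infty$. Also $c_k\sim C_\alpha k^{-1-\alpha}$. By (7.9),
$$q^{4+2\alpha}\,\mathrm{Var}(J_q\mid R)\to C_\alpha^2\,\zeta(4+2\alpha)\,\|w\|_2^2,$$
and the left side is bounded by a constant multiple of $\|w\|_2^2$. Since $f_q\to c_0$ uniformly, dominated convergence in (7.12) proves the claim.

(iii) Let $t=x^{2\alpha/(2+\alpha)}$. By Brownian scaling,
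$$P(|Y_q|>x)=\mathrm E\exp\Big(-\int_0^t\Psi_{G_q}(W_u)du\Big).$$
The potential is continuous, nonnegative and tends to infinity. By the formula of Kac (1951), this expectation is $e^{-(\mu_q+o(1))t}$, where $\mu_q$ is the lowest eigenvalue of $-\nabla^2+\Psi_{G_q}$ on $L^2(\mathbb R^2)$.

The ground state for $q=\infty$ is positive and radial. Its Rayleigh quotient for finite $q$ is still $\mu_\infty$, because $f_q$ has mean $c_0$. It is not an eigenfunction for finite $q$, because $f_q$ is not constant. Hence $\mu_q<\mu_\infty$. $\square$

**Proof of Theorem 6.** Take any sequence $\theta_n\in\Theta$. Pass to a subsequence along which
$$\theta_n\to\theta,\qquad n(\theta_n-\theta)\to\eta,\qquad m(\theta_n-\theta)\to\eta^*,$$
with $\eta,\eta^*\in[-\infty,\infty]$, and put $q=q(\theta)$. The coefficient of $z$ in (2.1) shows that $b_n(\hat\phi_1-\phi_1)=2\,\mathrm{Re}(e^{i\theta_n}\hat v_1)$. By Lemma 1(b) and rotation invariance, this converges in law to $2\kappa\,\mathrm{Re}\,Y_{q,\eta}$.

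We next check the hypotheses of Lemma 1(b) for the bootstrap series, whose length is $m$. Since $\hat\lambda=e^{i\theta_n}(1+O_P(b_n^{-1}))$ and $m/b_n\to0$, we have $|\hat\lambda|^m\to1$ and $m(\arg\hat\lambda-\theta)\to\eta^*$ in probability. The bound $\sum(e_t-\epsilon_t)^2=O_P(1)$ and the law of large numbers give the first two conditions of (7.1) for $F_n^*$, in probability.

For the third condition, put
$$\ell_n(x)=\frac mn\sum_{t=1}^n\big(1-\cos(xe_t/a_m)\big).$$
With $\epsilon_t$ in place of $e_t$, this sum has mean tending to $|x|^\alpha$ and variance $O(m/n)$. Since $\sqrt{1-\cos}$ is Lipschitz, the replacement changes $\sqrt{\ell_n(x)}$ by $O_P(a_m^{-1})$. So $\ell_n(x)\to|x|^\alpha$ in probability for each $x$.

By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the preceding conditions hold and $\ell_n(x)\to|x|^\alpha$ for almost every $x$. As $e^{-\ell_n}$ is a characteristic function, the last convergence is then locally uniform.

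Lemma 1 now shows that the conditional law of $b_m(\hat\phi_1^*-\hat\phi_1)$ converges in probability to that of $2\kappa\,\mathrm{Re}\,Y_{q,\eta^*}$. Both limits are symmetric, with continuous and strictly increasing distribution functions. Therefore
$$\mathcal C_n(\theta_n)\to K_{q,\eta}\big(K_{q,\eta^*}^{-1}(\tau)\big).$$

Because $m/n\to0$, either $\eta^*=0$ or $|\eta|=\infty$. In both cases (7.10) and Theorem 2 give
$$K_{q_0}\le K_{q,\eta^*}\le K_{q,\eta}\le K_\infty .$$
So every limit point of $\mathcal C_n(\theta_n)$ lies between $\tau$ and $K_\infty(K_{q_0}^{-1}(\tau))$.

Constant sequences attain the lower value. To attain the upper one, choose $\theta\in\Theta$ with $q(\theta)=q_0$, and take $\theta_n=\theta\pm(mn)^{-1/2}$ with the sign that keeps $\theta_n$ in $\Theta$. Then $\eta^*=0$ and $|\eta|=\infty$. The upper value exceeds $\tau$ by Theorem 2. $\square$
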